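# Swarm Size Requirements of Collaborative Multi-Agent Foragers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field models are used to certify that a pheromone-based swarm solves a foraging problem, in the expectation that a large finite swarm behaves alike. We study how large the swarm must be in the two-pheromone $\varepsilon$-greedy model of Jarne Ornia, Zufiria and Mazo. For all fixed parameters, every $A\ge1$ and every large $n$, we construct a non-planar graph with $\operatorname{polylog}n$ vertices on which the two behaviours separate. The mean field model predicts at least $n/\log n$ deliveries of food per step after $\operatorname{polylog}n$ steps. The actual $n$ agents, with probability tending to one, make a single delivery in their first $n^A$ steps. On a planar corridor of length $k$, with $\varepsilon\le1/5$, the swarm size needed for a polynomial expected time to the second delivery is $e^{\Theta(k)}$. Sustaining the solution can be far cheaper. On graphs with unique shortest paths, the size needed to keep all weights near their mean field values in the long run is the inverse of the smallest mean field density, up to a factor polynomial in the graph size and the mixing time.

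## 1 INTRODUCTION

Simple robots can coordinate without direct communication by marking their surroundings and reacting to the marks of others. This mechanism, stigmergy, organises foraging in ants and has been carried over to algorithms and robots [2, 3]. The marks depend on the history of all agents and also steer all of them, which makes guarantees hard to obtain.

Jarne Ornia, Zufiria and Mazo [1] remove this coupling by letting the number of agents tend to infinity. Their mean field system converges to weights whose gradients trace shortest paths. They leave open what a finite swarm does over long times, and they call for guarantees on the number of agents that a given problem requires. That number decides when the mean field guarantee can be used.

Other rigorous work treats different rules: asynchronous value iteration [4], deterministic flows of ants [5], or ants released one at a time [6]. The role of finite populations has been studied through experiments and simulations. Beekman, Sumpter and Ratnieks [7] describe a hysteresis in which a colony can sustain a trail that it has difficulty starting. Malíčková, Yates and Boďová [8] observe in two-pheromone simulations that searching ants can be diverted by the fresh marks of returning ones, which is the effect our lower bounds exploit. Metastable trails are simulated in [9].

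In reinforcement learning, exponential lower bounds are known for $\varepsilon$-greedy exploration [10], and for the number of cooperating agents when there are few learning phases [11]. These use specially designed decision processes. Here the graph is undirected, the rewards are prescribed, and independent random walkers reach the food in polynomial time. Any obstacle has to be built by the swarm itself.

We keep the model and initial condition of [1], fix the parameters, and pursue two goals.

1. **To show that starting a trail can take exponentially many agents.** For every choice of parameters there are non-planar graphs, of growing degree, on which $n\ge\exp(|V|^{\Omega(1)})$ agents deliver one unit of food and then stop for $n^A$ steps, with probability tending to one (Theorem 2). This shows that an elementary upper bound is sharp up to the constant in its exponent. For $\varepsilon\le1/5$, a bound on the expected time holds already on a planar corridor (Theorem 3).
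2. **To determine the size needed in the long run.** We give a sufficient size for every admissible graph. When shortest paths are unique, this size is also necessary for keeping all weights accurate, up to a factor polynomial in the graph size and the mixing time (Theorem 1). On the graphs of Theorem 2 it is polynomial in $|V|$.

## 2 Preliminaries

### 2.1 Notation

Time is discrete, and $P(\omega,\omega')$ is the probability of a transition from $\omega$ to $\omega'$. Constants, including those in $O(\cdot)$, may depend on fixed parameters but not on $n$ or on the size of the graph. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

### 2.2 Graphs

Let $G=(V,E)$ be a finite simple graph of maximum degree $\Delta$, with a nest $S$ and a food source $T$.

**Assumption 1.** The vertices $S$ and $T$ are not adjacent, the graphs $G$, $G-S$ and $G-T$ are connected, and $G$ has an odd cycle.

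Write $S_1=S$ and $S_2=T$. Let $\delta_i(v)$ be the distance from $S_i$ to $v$ in $G-S_{3-i}$, and let $D=\max_{i,v}\delta_i(v)$.

### 2.3 Stochastic Processes

We use three standard facts.

* If independent events have probabilities summing to $x$, none occurs with probability at most $e^{-x}$.
* (Doob transform [12].) Let $h(v)$ be the probability that a Markov chain started at $v$ hits $u'$ before $u$. Between its last visit to $u$ and its first visit to $u'$, the chain has transitions $P(v,v')h(v')/h(v)$. In particular, loops avoiding $u$ and $u'$ keep their original probabilities.
* ([12, 13].) After $t\ge4|E||V|\log(4|E|)$ steps, lazy simple random walk on $G$ is at any given vertex with probability at least $1/(4|E|)$. This follows from its spectral gap being at least $1/(4|E||V|)$.

## 3 Foraging Swarm Model

### 3.1 Agent and Weight Dynamics

Fix $\rho,\lambda,\varepsilon\in(0,1)$ and $r>0$. An agent has type 1 while it looks for $T$ and type 2 while it looks for $S$. It changes type on reaching its goal, and a change from 2 to 1 is a *delivery*. Its state therefore lies in
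$$\Omega=\{(v,1):v\ne T\}\cup\{(v,2):v\neq S\},\qquad N:=|\Omega|.$$

**System 1** ([1]). All $n$ agents start in $(S,1)$, and all weights start at zero. Let $o^i_v(t)\in\{0,1\}$ indicate whether some agent is in state $(v,i)$ at time $t$. The weights follow
$$w^i_v(t+1)=(1-\rho)w^i_v(t)+\rho\,o^i_v(t)\Big(1+r\mathbf 1_{\{v=S_i\}}+\lambda\max_{u\sim v}w^i_u(t)\Big).\tag{1}$$
At each step, every agent independently tosses a coin and draws a uniform ordering of $V$. With probability $\varepsilon$ it *explores*, moving to its first neighbour in that ordering. Otherwise it is *greedy*: an agent of type $i$ moves to the first of its heaviest neighbours for $w^{3-i}(t)$.

An agent's *free walk* is the trajectory obtained by always taking the first neighbour. The free walks are independent simple random walks, and are independent of the coins. An agent follows its free walk until it reaches $T$ or sees a neighbour with positive $w^2$. We write $\hat q(t,n)$ for the empirical distribution of the agents on $\Omega$.

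### 3.2 Mean Field Swarm

The mean field system of [1] evolves a distribution $y(t)$ by the same transition rule, with $o(t)$ replaced by $\operatorname{sgn}y(t)$. Its weights converge to the vector $w^*$ whose entry at $(v,i)$ is $W(\delta_i(v))$, where
$$W(d)=\frac1{1-\lambda}+\frac{r\lambda^d}{1-\lambda^2}.$$
This vector is fixed by (1) when every state is occupied. By monotonicity, $0\le w(t)\le w^*$ holds in the finite swarm as well.

**Definition 1.** A time is *full* if every state is occupied. The weights are *accurate* if $\|w-w^*\|_\infty<\eta$, where $\eta=\min\{\rho,\,r\lambda^D/(1+\lambda)\}$.

Since $W(d)-W(d+1)\ge\eta$ for $d\le D$, accurate weights send every greedy agent of type $i$ to a neighbour minimising $\delta_{3-i}$. We call $G$ *tie-free* if this neighbour is always unique. All accurate weights then give the same transition matrix $P_*$. Its stationary distribution is $y(\infty)$, and we write $y_{\min}$ for the smallest entry.

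**Problem 1.** How many agents keep the weights accurate in the long run?

**Problem 2.** How many agents are needed for foraging to start within a reasonable time?

## 4 Convergence Guarantees

Let $t_w$ be the least integer with $(1-\rho+\rho\lambda)^{t_w}W(0)<\eta$, and let $t_c=5D+4$. Both are $O(D)$.

**Lemma 1.** Take a shortest path from $S_i$ in $G-S_{3-i}$ with at least two vertices. If type $i$ occupies all its vertices at times $t-t_w,\dots,t-1$, then $w^i_v(t)>W(\delta_i(v))-\eta$ along it. In particular, $t_w$ consecutive full times make the weights accurate. Conversely, if $w(t)$ is accurate then $t-1$ is full.

*Proof.* See the Appendix.

**Proposition 1.** Any state can be reached from any other in exactly $t_c$ steps. Consequently, for $t\ge t_c+t_w$,
$$\Pr[w(t)\text{ is not accurate}]\le t_wN\exp\big(-n(\varepsilon/\Delta)^{t_c}\big).$$

*Proof.* See the Appendix.

Thus $\Delta^{O(D)}$ agents always suffice. For the long run we can do much better. The probability of establishing the trail by chance has a lower bound independent of $n$, while the probability of losing it decays exponentially in $n$. Comparing such rates is a standard idea in metastability [14].

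**Theorem 1.** Let Assumption 1 hold. Suppose that every product of $t_{\rm mix}$ transition matrices given by accurate weights has all entries at least $\mu>0$. Put $H=t_c+t_w+t_{\rm mix}$.

(a) If
$$n\ge\frac{16NH\log(\Delta/\varepsilon)}{\mu},\tag{2}$$
then $\Pr[w(t)\text{ is not accurate}]\le t_we^{-\mu n/2}$ for all sufficiently large $t$.

Now let $G$ be tie-free. Choose $t_{\rm mix}$ so that $|P_*^{t_{\rm mix}}(\omega,\omega')-y_{\omega'}(\infty)|\le y_{\omega'}(\infty)/2$ for all $\omega,\omega'$, and take $\mu=y_{\min}/2$.

(b) Under (2), $\limsup_{t\to\infty}\mathbb E\|\hat q(t,n)-y(\infty)\|_1\le2\sqrt{N/n}$.

(c) If $n\le1/(3y_{\min})$, then for every $t$, with probability at least $1/2$, the weights are inaccurate at some time in $[t,t+t_{\rm mix}+1]$.

*Proof (Theorem 1).* Put $x=\mu n$ and $p=(\varepsilon/\Delta)^{2NH}$. Condition (2) reads $x\ge8\log(1/p)$, and it implies $x\ge100$.

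(a) Reserve two agents for each state. Let $E_s$ be the event that, for $H$ steps from time $s$, the reserved agents explore along the following prescribed routes. At time $s+t_c$, the pair assigned to $\omega$ occupies $\omega$ and a neighbouring state of the same type. Afterwards the two swap places at every step. Given the past, $E_s$ has probability at least $p$, and it makes all times in $[s+t_c,s+H]$ full.

From time $s+t_c$, define virtual weights by applying (1) as if every time were full. Let virtual copies of the other $n-2N$ agents follow these weights, using the original coins and orderings. Given $E_s$ and the history up to $s+t_c$, the virtual weights are deterministic and the copies are independent. By Lemma 1, at any time from $s+H$ on, each copy is in each state with probability at least $\mu$.

The real and virtual systems agree for as long as the copies occupy all states at these times. Hence, for $t\ge s+H$,
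$$\Pr[t\text{ is not full}\mid E_s,\text{ history up to }s]\le(t-s)Ne^{-\mu(n-2N)}.$$
Consider the $\lceil x/p\rceil$ blocks of length $H$ preceding a large time $t$, and condition on the first block in which $E_s$ occurs. Since $\mu N\le1$ and $HN\le1/p$,
$$\Pr[t\text{ is not full}]\le e^{-x}+\frac{2x}{p}HNe^{2-x}\le\Big(1+\frac{15x}{p^2}\Big)e^{-x}\le e^{-x/2}.\tag{3}$$
Lemma 1 gives (a).

(b) Let $h=t_{\rm mix}\lceil\log_2n\rceil$. From time $t-h$, couple the agents to conditionally independent $P_*$-chains. At time $t$, the law of each chain is within $2/n$ of $y(\infty)$ in $\ell_1$. Their empirical distribution is within $\sqrt{N/n}$ of its conditional mean in expectation. By (3), the coupling fails with probability at most $(h+t_w)e^{-x/2}\le xne^{-x/2}$.

Proposition 1 gives $1/\mu\le(\Delta/\varepsilon)^H$. As $N\ge6$, it follows that $n\le xe^{x/96}$, and hence $2xne^{-x/2}\le1/n$. The total error is at most $\sqrt{N/n}+3/n\le2\sqrt{N/n}$.

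(c) If the weights are accurate throughout the interval, the agents coincide with $P_*$-chains started at time $t$. By Lemma 1, one of these occupies the least likely state at time $t+t_{\rm mix}$. This has probability at most $\frac32ny_{\min}\le\frac12$. ∎

## 5 Deadlock of Large Swarms

Theorem 1 does not bound the waiting time usefully. We now show that an exponential swarm size cannot be avoided in Problem 2. The cause is that the track of a lone agent points in the direction in which it left.

**Lemma 2.** There is an integer $m=m(\rho,\lambda,r)\ge1$ with the following property. Suppose that at each time $s=t-m,\dots,t$, type $i$ occupies exactly one vertex $x_s$ of a set $U$. Suppose that these vertices form a path without repetitions, differ from $S_i$, and have all their neighbours in $U$. Then $x_t$ is the unique heaviest vertex of $U$ for $w^i(t+1)$.

*Proof.* See the Appendix.

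An agent that returns alone therefore directs the searching agents back to the nest. Evaporation does not remove this signal, because it preserves the order of the weights. We must arrange for one agent to return alone through an exponentially large crowd, without recruiting anybody to the food.

### 5.1 A Chain of Rooms

Fix $A\ge1$ and put $J=2m+7$. Choose integers in the following order: $a$ sufficiently large, $b=2a(J+3)+1$, and $c$ sufficiently large in terms of $a,b,J,A$.

Given $n$, let $k$ be the largest multiple of $J$ with $k^{ak}\le n$. Thus $n=k^{ak+O(1)}$. Put
$$Q=k^2,\qquad K=k^b,\qquad M=k^c,\qquad t_b=(KQ^{m+2})^{m+4}.$$
Let $L=O(\log k)$ be the least even integer with $(1-(1-\varepsilon)^2)^{L/2}\le k^{-2}$.

**Definition 2.** The graph $G_n$ is the union of *rooms* $R_j$, $-m-3\le j\le k$. Room $R_j$ is a complete graph on two *doors* $d_{j-1},d_j$ and $s_j$ *inner* vertices of its own, where
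$$s_j=KQ^{-j-2}\ \ (j\le-2),\qquad s_{-1}=0,\qquad s_0=Q,\qquad s_j=MQ^{(j-1)\bmod J}\ \ (j\ge1).$$
The food is $T=d_{-m-4}$ and the nest is $S=d_k$.

This graph satisfies Assumption 1, is tie-free, and has $k^{O(1)}$ vertices. The rooms of positive index slow the crowd down, so that agents enter the negative rooms one at a time.

**Lemma 3.** There are times $k^3<t_-<t_*<t_+$, with $t_+\ge t_*+t_b+k^2$, such that w.h.p.:

(a) The first visit of any free walk to $d_{-2}$ occurs at a time $\sigma\in[t_-,t_*]$.

(b) Up to time $t_+$, no two distinct free walks visit $d_{-1}$ within $t_b$ steps of each other.

(c) Every door $d_j$ with $j\ge0$ has a *witness* at every time $t\in[t_--k^2,t_+]$. This is an agent that explores in the $L$ steps preceding $t$, and whose free walk is at $d_j$ at time $t$ without having visited $d_{\min(j,k-1)}$ earlier.

Moreover, for $j\ge0$, the expected number of free walks that visit $d_j$ by time $t_+$ is at most $Mk^{2a(j+1)}$. If $Z$ is the largest number of free walks simultaneously in $R_0$ up to time $t_+$, then $\mathbb EZ\le2k^{2a}$.

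*Proof.* See the Appendix.

Up to time $\sigma$, all agents follow their free walks. We call the agent that reaches $d_{-2}$ at time $\sigma$ the *pioneer*, breaking ties by index.

Its *reference trajectory* uses its own coins and orderings, as follows. At time $\sigma$, delete all other agents and run System 1 until the pioneer visits $d_{-1}$. From then until it reaches $S$, let its greedy steps follow the shortest path to $S$.

For $j\ge-1$, let $\tau_j$ be the first visit of this trajectory to $d_j$ after $\sigma$. Let $\bar w(t)$ be the field $w^2$ produced by this trajectory alone. Room $R_j$ is *reversed* if $d_j$ is the unique $\bar w$-heaviest neighbour of every other vertex of $R_j$.

**Lemma 4.** W.h.p. the reference trajectory has the following properties.

(a) It reaches $T$ before $d_{-1}$. Also $\tau_{-1}<\sigma+t_b$, and $\tau_j\le\tau_{j-1}+L$ for $0\le j\le k$.

(b) After $\tau_j$ it avoids all rooms of index below $j$. For $j\in\{-1,0\}$ it also avoids $R_j$.

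(c) Rooms $R_{-2}$ and $R_{-1}$ are reversed from time $\tau_{-1}+1$ on. From time $\tau_0+2$ on, the heaviest neighbours of $d_0$ lie in $R_1$. From time $\tau_k$ on, $R_j$ is reversed for every $j\ge0$ with $j<J$ or $j\bmod J>m$.

*Proof.* See the Appendix.

Let $\bar P$ be the $\varepsilon$-greedy transition matrix on $V$ given by $\bar w(\tau_k)$. Let $g(v)$ be the expected number of visits to $d_{-1}$ by the $\bar P$-chain started at $v$ and stopped on $\{d_{-3},d_{k-1}\}$.

**Lemma 5.** Under the conclusions of Lemma 4, $g=O(1)$ everywhere, and
$$g(v)=O\big(QM^{-1-\lfloor j/J\rfloor}\big)\qquad\text{for }v\in R_j,\ j\ge1.$$

*Proof.* See the Appendix.

**Lemma 6.** On $G_n$, the $P_*$-chain has mean time $O(k)$ between deliveries and $y_{\min}\ge k^{-O(1)}$. One may take $t_{\rm mix}=O(k^3\log k)$.

*Proof.* See the Appendix.

### 5.2 Failure of the Mean Field Prediction

**Theorem 2.** Fix $\rho,\lambda,\varepsilon\in(0,1)$, $r>0$ and $A\ge1$. There is a constant $C$ such that, for all large $n$, the graph $G_n$ has at most $(\log n)^C$ vertices and the following hold.

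(a) With probability tending to one, the swarm of $n$ agents makes exactly one delivery up to time $n^A$.

(b) In the mean field system, a fraction at least $1/\log n$ of the population makes a delivery at every step after time $(\log n)^C$.

(c) Every swarm of at least $(\log n)^C$ agents satisfies the long-run condition (2).

*Proof (Theorem 2).* We have $k=o(\log n)$. By Proposition 1 and the argument of Lemma 1, the mean field weights are accurate from time $t_c+t_w=O(k)$ on. Lemma 6 then gives (b) and (c).

For (a), consider an auxiliary swarm driven by the same coins and orderings. Its pioneer follows the reference trajectory. All other agents, and the pioneer after $\tau_k$, are *followers*: they move $\varepsilon$-greedily for $\bar w(t)$ and are stopped if they reach $d_{-3}$. We show that w.h.p. no follower reaches $d_{-3}$ by time $n^A$, and then that the two swarms coincide.

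*Step 1: visits to $d_{-1}$.* Let $\mathcal E$ be the event that $\sigma\le t_*$, the conclusions of Lemma 4 hold, and no follower visits $d_{-1}$ during $[\sigma-1,\tau_{-1}]$. Up to $\tau_{-1}$, the field $\bar w$ is visible only from the negative rooms. The pioneer was at $d_{-1}$ at time $\sigma-1$, so Lemma 3 shows that $\mathcal E$ holds w.h.p. On $\mathcal E$, the followers coincide with their free walks up to $\tau_{-1}$.

Condition on the history up to $\tau_{-1}$ and on the whole reference trajectory. This determines $\mathcal E$ and $\bar w$, and leaves the later randomness of the followers unaffected. Let $Y$ count their visits to $d_{-1}$ during $(\tau_{-1},n^A]$.

Call a step from $u$ at time $t\ge\tau_{-1}$ *irregular* if $u=d_{k-1}$, or if the reference trajectory visits a neighbour of $u$ at some time $\ge t$. All steps at time $\tau_{-1}$ are irregular. Regular steps have law $\bar P$, since the order of the neighbouring weights is final. Charging each visit to the last irregular step before it gives
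$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\text{irregular steps}}g(\text{endpoint})\Big].\tag{4}$$
By Lemma 4(b), every irregular step is of one of three kinds.

1. *Steps from $d_{k-1}$.* There are at most $n^{A+1}$. By Lemma 5 they contribute $O(n^{A+1}QM^{-k/J})$, which is $o(1)$ for $c\ge aJ(A+2)$.

2. *Steps from $R_0$ at times up to $\tau_0+1$.* The mark on $d_0$ appears only at time $\tau_0+1$. Every agent concerned was therefore still on its free walk when it was first in $R_0$ during $[\tau_{-1},\tau_0+1]$. There are at most $(L+2)^2Z$ such steps, and they contribute $O(L^2k^{2a})$.

3. *Steps at times up to $\tau_k$, either from $R_j\setminus\{d_{j-1}\}$ with $j\ge1$, or from $d_0$ after $\tau_0+1$.* We assign $j=0$ to the latter. The conditional expectation of $g$ at the endpoint is $O(QM^{-1-\lfloor j/J\rfloor})$. For $j\ge1$ this is Lemma 5. For $j=0$ we also use that greedy steps enter $R_1$, while exploring steps enter $R_0$ with probability $O(Q/M)$.

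   At the time of such a step the pioneer has not reached $d_{j+2}$, by Lemma 4(b). Marks are then visible only from rooms of index at most $j+2$. Hence the follower's free walk has visited $d_{j+2}$, read as $d_k$ if $j+2>k$. By Lemma 3 there are at most $Mk^{2a(j+3)}$ such followers in expectation. Each makes at most $k^2$ steps during $[\tau_{-1},\tau_k]$.

For $c>2aJ$, inequality (4) therefore yields
$$\mathbb E[Y\mathbf 1_{\mathcal E}]=O\Big(L^2k^{2a}+k^2Q\sum_{j\ge0}k^{2a(j+3)}M^{-\lfloor j/J\rfloor}\Big)=O\big(k^{4+2a(J+2)}\big)=o(K).$$

*Step 2: no follower reaches $d_{-3}$.* Rooms $R_{-2}$ and $R_{-1}$ are reversed. From $d_{-2}$ or an inner vertex of $R_{-2}$, at most two greedy steps lead back to $d_{-1}$, while each step hits $d_{-3}$ with probability at most $1/K$. An excursion from $d_{-1}$ thus reaches $d_{-3}$ with probability $O(1/K)$. By Step 1, w.h.p. none does so by time $n^A$.

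*Step 3: the swarms coincide.* Assume all the events above and those of Lemma 3, and argue by induction on time. While the swarms agree, only the pioneer has had type 2. Then $w^2=\bar w$, and the followers take the same steps in both swarms. It remains to check the pioneer's steps.

Before $\tau_{-1}$, no other agent occupies the negative rooms. The weights there evolve as if the pioneer were alone, so it follows the reference trajectory.

Now let $\tau_{j-1}\le t<\tau_j$ with $j\ge0$, and put $j'=\max(j-1,0)$. Since $\tau_{j'}>t-L$, the rooms of index above $j'$ carry no $w^2$ up to time $t-L$. Consider the witnesses of $d_{j'},\dots,d_k$ at times up to $t$. They see only these rooms, and they explore in their last $L$ steps. They have therefore followed their free walks.

Since $t_w\le k^2$, type 1 has occupied $d_{j'},\dots,d_k$ throughout $[t-t_w,t]$. By Lemma 1 and $w\le w^*$, each of these doors is heavier than every vertex farther from $S$. The pioneer's neighbour nearest to $S$ is one of these doors. Its greedy step is thus the one prescribed by the reference trajectory.

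The pioneer delivers at time $\tau_k\le t_+$, and no other delivery occurs by time $n^A$. ∎

**Remark 1.** On $G_n$ we have $n=\Delta^{\Theta(D)}$ and $n\ge\exp(|V|^{1/C})$. The size $\Delta^{O(D)}$ of Proposition 1 is therefore optimal in the worst case, up to the constant in the exponent. The pheromones are the cause of the failure. The commute time of simple random walk is at most $2|E||V|$, so $n$ agents ignoring the weights would make at least $n/2$ deliveries in expectation within $\operatorname{polylog}n$ steps.

### 5.3 A Planar Corridor

Let $C_k$ be the path $S=v_0,\dots,v_k=T$ with one further vertex joined to $v_0$ and $v_1$. It is planar and has maximum degree 3.

**Theorem 3.** Fix $\rho,\lambda\in(0,1)$, $r>0$ and $0<\varepsilon\le1/5$. There are $c_1,c_2>0$ such that, for large $k$, the expected time of the second delivery on $C_k$ is at least $e^{c_1k}$ for all $2\le n\le e^{c_1k}$, and is $O(k)$ for all $n\ge e^{c_2k}$.

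*Proof (Theorem 3).* From any state, an agent can complete a delivery within $2k+1$ exploring steps. This has probability at least $(\varepsilon/3)^{2k+1}$, independently over agents, which proves the second claim.

For the first, let $h=\lceil\theta k\rceil$, where $0<\theta<1/4$ satisfies $\frac{81}{80}(\varepsilon/243)^\theta>1$. Require the following of the free walks.

* Agent 1 goes straight to $T$. Agent 2 goes straight to $v_{k-1}$ and straight back to $v_h$. This has probability $\Omega(8^{-k})$.
* No other walk reaches $v_h$ by time $2k$. By Hoeffding's maximal inequality this fails with probability at most $2kn\,e^{-(h-2)^2/(4k)}$, which is below $1/2$ for small $c_1$.

Require also that agent 1 returns straight to $S$. It is then two vertices behind agent 2, and no other agent sees a mark of $w^2$ up to time $2k-h-2$. Apply Lemma 2 to agent 2 with $U=\{v_h,\dots,v_k\}$. At times $k+m+1,\dots,2k-h-2$, the greedy step of agent 1 points to $S$, so the required step has probability at least $9/10$. Each of the other $h+m+2$ steps can be made by exploring, with probability at least $\varepsilon/3$.

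At time $2k$, all agents have type 1 and are within distance $2h+2$ of $S$. By Lemma 2 applied to agent 1, greedy steps from $v_2,\dots,v_{k-m}$ point to $S$ until someone reaches $T$ again. By gambler's ruin, an excursion beyond $v_{2h+2}$ reaches $v_{k-m}$ with probability at most $9^{-(k-m-2h-3)}$. With probability at least $1/2$, none does so during the next $\lfloor9^{k-m-2h-3}/(2n)\rfloor$ steps. The expected time is therefore
$$\Omega\Big(8^{-k}(9/10)^k(\varepsilon/3)^h\,9^{k-2h}/n\Big)=\Omega\Big((81/80)^k(\varepsilon/243)^h/n\Big),$$
which exceeds $e^{c_1k}$ for small $c_1$. ∎

### 5.4 Removing the Deadlock

A small change to the system avoids the exponential cost. Add $n_s$ *scouts* that perform independent lazy random walks and count in (1) as occupying every state at their vertex.

**Proposition 2.** Under Assumption 1, for every $n$ and every $t\ge4|E||V|\log(4|E|)+t_w$,
$$\Pr[w(t)\text{ is not accurate}]\le t_w|V|e^{-n_s/(4|E|)}.$$

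*Proof.* By Section 2.3, at each of the preceding $t_w$ times, a given vertex has no scout with probability at most $e^{-n_s/(4|E|)}$. Apply Lemma 1. ∎

## 6 Discussion

The question of how many agents are needed has two answers. On tie-free graphs, the size that sustains accurate weights can be read from the mean field solution. The size that guarantees a prompt start can be exponentially larger. On $G_n$, polynomially many agents reach the mean field behaviour eventually, yet an exponentially large swarm stalls after one delivery. This is a rigorous counterpart, in the model of [1], of the distinction between starting and sustaining a trail drawn in [7].

The mean field limit misses the deadlock because $\operatorname{sgn}y$ treats an arbitrarily small density as a permanent presence. In a finite swarm the first arrival is a single agent. Its constant deposits soon outweigh the discounted reward from the food, and the resulting gradient points the wrong way. Our lower bounds rely on this constant deposit, and do not cover variants without it such as [3].

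The results are asymptotic, the exponent $C$ is large, and the parameters are fixed before the graph grows. The graphs of Theorem 2 are non-planar, while the planar bound of Theorem 3 concerns an expectation and rests on a rare event. Whether a likely deadlock occurs on planar graphs of bounded degree remains open. Theorem 1(c) concerns accuracy at every vertex, so fewer agents might still achieve a good long-run delivery rate.

## Appendix: Proofs

*Proof (Lemma 1).* Each vertex of the path has a neighbour on the path that attains the maximum in the fixed point equation for $w^*$. While the path is occupied, the largest value of $w^*-w$ along it therefore contracts by the factor $1-\rho+\rho\lambda$. It starts at no more than $W(0)$. Conversely, a state that is vacant at time $t-1$ has $w^*-w(t)\ge\rho w^*\ge\eta$. ∎

*Proof (Proposition 1).* Every state leads to $(S,1)$ within $D+1$ steps, and $(S,1)$ leads to every state within $2D+1$ steps. As $G$ has an odd cycle, some edge joins two vertices equidistant from $S$. This gives an odd closed walk at $S$ of length at most $2D+3$, and hence closed walks of every length at least $2D+2$. Concatenating gives walks of length exactly $t_c$.

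Given the past, each agent follows such a walk to a chosen state by exploring with probability at least $(\varepsilon/\Delta)^{t_c}$, independently of the others. Take a union bound over $N$ states and $t_w$ times, and apply Lemma 1. ∎

*Proof (Lemma 2).* Shift time so that the window is $0,\dots,m$. Put $u_s=\max_Uw^i(s)$, $h_s=w^i_{x_s}(s+1)$ and $h_*=\rho/(1-\rho\lambda)$. As $x_s$ is not occupied earlier in the window,
$$h_s\le(1-\rho)^{s+1}W(0)+\rho(1+\lambda u_s),\qquad u_{s+1}\le\max\{(1-\rho)u_s,h_s\}.$$
Hence
$$(u_{s+1}-h_*)^+\le\max\{1-\rho,\rho\lambda\}(u_s-h_*)^++(1-\rho)^{s+1}W(0).$$
Since $u_0\le W(0)$, we get $u_m\le h_*+o(1)$ uniformly as $m\to\infty$. On the other hand, $h_s\ge\rho(1+\lambda h_{s-1})$ gives $h_m\ge h_*-o(1)$. For large $m$, $h_m$ exceeds $(1-\rho)u_m$, which bounds all other weights in $U$. ∎

*Proof (Lemma 3).* View a free step as two choices. First the walk picks a room containing its vertex, with probability proportional to $s_j+1$. Then it picks a uniform other vertex of that room. For $2\le i\le k$ and $1\le j\le k$, put
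$$p_i=\frac1{s_i+1}\cdot\frac{s_{i-1}+1}{s_{i-1}+s_i+2}\in\Big[\frac1{2MQ^J},\frac1M\Big],\qquad F_j(t)=n\frac{t^{k-j}}{(k-j)!}\prod_{i>j}p_i.$$
We need three estimates.

(i) *The expected number of walks that have picked $R_j$ by time $t$ is at most $F_j(t)$.* For each $i>j$, such a walk lands on $d_{i-1}$ from $R_i$ and then picks $R_{i-1}$. Take a union bound over the $\binom t{k-j}$ possible sets of times.

(ii) *For $k^3\le t\le M/k$, the expected number of walks that are at an inner vertex of $R_j$ at time $t$, and have never visited $d_{j-1}$, is at least $F_j(t)/2$.* Count the trajectories that visit $d_{k-1},\dots,d_j$ once each, at non-consecutive times in $[2,t-1]$, and are at inner vertices at all other positive times. There are at least $(t-2k)^{k-j}/(k-j)!$ sets of times. Each has probability at least $(1-2/M)^t\prod_{i>j}p_i$.

(iii) *For a free walk $X$ and a vertex $v$ in a room of index at most 0, we have $n\Pr[X_t=v]\le\deg(v)F_1(t)/M^2$.* Use induction on $t$. The ratio $\Pr[X_{t+1}=v]/\deg v$ is the average of the ratios at time $t$ over the neighbours of $v$, which settles $v\ne d_0$. By (i), the expected number of walks entering $d_0$ from $R_1$ at time $t+1$ is at most $F_1(t+1)/(M+1)$. The expected number entering from $R_0$ is at most $(Q+1)F_1(t)/M^2$. Since $\deg d_0=M+Q+2$, the bound holds at $d_0$ too.

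Define the three times by
$$t_*F_1(t_*)=k^4M^2,\qquad t_-=t_*k^{-7/(k-1)},\qquad t_+=t_*(1+1/k).$$
Taking $k$-th roots and using $n=k^{ak+O(1)}$ gives $Mk^{-a}\le t_*\le Mk^{-a/2}$ for $a\ge4J+4$. The stated inequalities between the times hold for large $c$. Since $F_{j+1}(t)/F_j(t)=(k-j)/(tp_{j+1})$, we obtain
$$Mk^{a/2-4}\le F_j(t)\le\tfrac12Mk^{2aj}\qquad(t_--k^3\le t\le t_+).\tag{5}$$

(a) By (iii), the expected number of visits to $d_{-1}$ before $t_-$ is $O(Qk^{-3})=o(1)$. A walk counted in (ii) with $j=1$ continues along $d_0,d_{-1},d_{-2}$ with probability at least $1/(2M^2Q)$. For one walk, these events are disjoint for different $t$. Summing over $t\in[t_*(1-1/k),t_*-3]$ shows that $\Omega(k)$ walks reach $d_{-2}$ by time $t_*$ in expectation. By independence, w.h.p. at least one does.

(b) By (iii), the expected number of offending pairs of visits is $O\big(t_*t_b(Qk^4/t_*)^2\big)$. This is $o(1)$ for large $c$.

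(c) By (ii) and (5), the expected number of witnesses for a given door and time is at least $\frac12\varepsilon^Lk^{a/2-4}Q^{-J}$. This exceeds $k$ for large $a$. A witness is thus missing with probability at most $e^{-k}$, and there are $k^{O(1)}$ pairs of doors and times.

The bound on the number of walks visiting $d_j$ follows from (i) and (5), with $n=F_k$ for $j=k$. By (iii) and (5), the number of walks in $R_0$ at any time up to $t_+$ is binomial with mean at most $k^{2a}$. Hence
$$\mathbb EZ\le\log\mathbb Ee^Z\le\log(t_++1)+(e-1)k^{2a}\le2k^{2a}.\qquad∎$$

*Proof (Lemma 4).* We follow the trajectory through three stages.

*From $d_{-2}$ to $T$.* Here the pioneer follows its free walk. At a door $d_j$ with $-m-3\le j\le-2$, it picks $R_{j+1}$ with probability at most $2/Q$. After it picks $R_j$, the next door it visits is $d_{j-1}$ with probability at least $1/2$. So w.h.p. it crosses these rooms in turn, each as a simple random walk on a complete graph, within $KQ^{m+2}$ steps in total.

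The time to cross $R_j$ is geometric with mean $s_j+1$. Given this time, the earlier positions form a simple random walk on $R_j\setminus\{d_{j-1}\}$. The last $m+1$ positions of each crossing are therefore distinct w.h.p.

Apply Lemma 2 at the first visit to $d_{j-1}$, for $-m-2\le j\le-2$, with $U$ the union of the negative rooms. Afterwards, $d_{j-1}$ is the only vertex in rooms of index at least $j$ that can be marked again. On arrival at $T$, the $w^1$-heaviest neighbour of $d_j$ and of every inner vertex of $R_j$ is thus $d_{j-1}$.

*From $T$ to $d_{-1}$.* The order of $w^1$ is now fixed, so the pioneer is a homogeneous Markov chain. From any vertex it reaches $d_{-1}$ within $m+3$ steps with probability at least $(\varepsilon/(2KQ^{m+1}))^{m+3}$. Hence $\tau_{-1}<\sigma+t_b$ w.h.p.

Consider the segment after its last visit to $d_{-m-3}$, which is a Doob transform. For the untransformed chain, returning to one of the doors $d_{-m-2},\dots,d_{-2}$ before hitting $d_{-m-3}$ requires an exploring step of one of two kinds: picking $R_{j+1}$ at $d_j$, or moving from an inner vertex of $R_j$ to $d_j$. Each step does this with probability at most $2/Q$, whereas $m+1$ consecutive greedy steps lead to $d_{-m-3}$. The return probability is therefore $O(1/Q)$, and it is the same for the transform.

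So w.h.p. the segment visits each door once. The function $h$ of the transform is constant on the inner vertices of a room, by symmetry. Transitions between them therefore keep probability $\varepsilon/(s_j+1)$, and a repeated inner vertex has probability $O(1/K)$. The segment is thus w.h.p. a path without repetitions through $d_{-m-2},\dots,d_{-1}$.

*From $d_{-1}$ to $S$.* Call $d_j$ a *top door* if $j$ is a positive multiple of $J$. Call an exploring step *stray* if it lands on a door, lands on a vertex already visited in this stage, or picks $R_j$ at a door $d_j$ that is not a top door.

Without stray steps, two consecutive greedy steps always reach a new door. By the choice of $L$, the probability that some passage takes more than $L$ steps before a stray step occurs is $O(1/k)$. The probability that a stray step occurs first is $O(k^4/M+L^2/Q+k/Q)=o(1)$. The three terms cover landings from the positive rooms, landings from $R_0$, and wrong choices of room.

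This proves (a) and (b). It also shows that, after the last visit to $d_{-m-3}$, only top doors are visited more than once.

Apply Lemma 2 with $U=V$ at the last visit to $d_j$, for $-2\le j<J$ and for positive $j$ with $j\bmod J>m$. In each case the last $m+1$ positions are distinct, so $d_j$ becomes the heaviest vertex. Rooms of index at most $j$ are not marked again, so $R_j$ stays reversed. Applying Lemma 2 at time $\tau_0+1$ gives the claim about $d_0$, which completes (c). ∎

*Proof (Lemma 5).* Put $B=k/J$, $e_0=d_0$, and $e_\ell=d_{\ell J-1}$ for $1\le\ell\le B$. Start the $\bar P$-chain at $e_\ell$ with $1\le\ell<B$.

It can reach $e_{\ell+1}$ by $m+1$ exploring steps from door to door, followed by greedy steps. This has probability at least $(\varepsilon/\Delta)^{m+1}(1-\varepsilon)^J\ge M^{-m-2}$ for large $c$.

To reach $e_{\ell-1}$ before returning to $e_\ell$, it must cross $m+6$ consecutive reversed rooms. In all but the first of them, it can land on the far door only by exploring, with probability at most $1/M$ per step. While it is in these rooms, $J$ consecutive greedy steps bring it back to $e_\ell$. Separating according to whether the crossing lasts more than $k$ steps bounds its probability by
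$$(k/M)^{m+5}+e^{-\Omega(k)}\le M^{-m-4}.$$

The chain observed on the vertices $e_\ell$ is thus at least $M^2$ times as likely to move up as down. By gambler's ruin, it reaches $d_0$ from $e_\ell$ before $e_B$ with probability at most $M^{-2\ell}$.

At most $J$ greedy steps lead from $d_{-1}$ or $d_0$ to $e_1$. Both doors are therefore visited $O(1)$ times in expectation, and $g=O(1)$. Each visit to $d_0$ is followed by a step into $R_0$ with probability $O(Q/M)$, so $g(d_0)=O(Q/M)$. Finally, from $R_j$ with $j\ge1$, the chain must pass through $e_{\lfloor j/J\rfloor}$ and then $d_0$ to reach $d_{-1}$. ∎

*Proof (Lemma 6).* All degrees are at least $Q$, so an exploring step lands on a door with probability at most $2/Q$. W.h.p. no such step occurs in $O(k)$ steps. Without them, every pair of consecutive greedy steps advances the agent by a door towards its goal. From any state, a delivery therefore occurs within $O(k)$ steps with probability at least $1/2$, and the mean time to a delivery is $O(k)$.

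Deliveries split the trajectory into independent, identically distributed trips. Each trip visits every door state, and visits any given inner state with probability at least $\varepsilon/\Delta$. Hence $y_{\min}=\Omega(1/(k\Delta))$.

For mixing we use Ornstein's coupling [15]. The first deliveries of two copies of the chain differ in time by $O(k)$ in expectation. Every later trip begins with a passage from $S$ to $d_{k-1}$, independent of the rest of the trip. This passage takes one step with probability at least $\varepsilon(1-\varepsilon)/2$, and the same holds for two steps.

Couple corresponding trips to be identical, except that with a fixed positive probability one copy, chosen by a fair coin, takes one step for this passage and the other takes two. The time difference is then a lazy simple random walk. It vanishes within $O(k^2)$ trips, and so within $O(k^3)$ steps, with probability at least $3/4$. Repeating this $O(\log(1/y_{\min}))=O(\log k)$ times gives the stated $t_{\rm mix}$. ∎
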